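# Exact BIBD Gradient Codes Near All Large, Dense Parameters That Satisfy Fisher's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient code built from a balanced incomplete block design (BIBD) has a closed-form decoder, and its error does not depend on which workers straggle. Few such designs are known when each worker holds a constant fraction of the data and the number $K$ of data parts is comparable to the number $N$ of workers. Recent work therefore replaces them by random approximations. We show that exact designs are plentiful in this regime.

For every $\varepsilon>0$, all sufficiently large $N$, every $K\ge N$ and every $\delta\in[0,1]$, there is a BIBD with between $(1-\varepsilon)N$ and $N$ points, between $(1-\varepsilon)K$ and $K$ blocks (repeats allowed), and density within $\varepsilon$ of $\delta$. It is symmetric when $K=N$. Thus Fisher's inequality $K\ge N$ is the only first-order restriction on the parameters of large dense BIBDs. If the density is bounded away from $0$ and $1$ and the straggler fraction is bounded away from $1$, these codes attain the nominal BIBD error within a factor $1+o(1)$. The result is an existence theorem, and the required $N$ is very large.

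## I. Introduction

A distributed gradient computation can be delayed by a few slow workers, called stragglers. Gradient coding [2] stores each part of the data on several workers, so that the master can proceed without the slow ones. Exact recovery needs a load proportional to the number of stragglers. Approximate codes [3] accept a small error in return for a smaller load.

When an adversary chooses the stragglers, the standard benchmark is the BIBD gradient code [4]. Its symmetry makes all straggler sets of a given size equally harmful. The difficulty is to find a design that fits a given system. Sakorikar and Wang [5] and Jiang, Zhang and Wang [1] respond with random matrices that imitate a design, and [1] concentrates on square matrices of constant density.

This raises a prior question: *are dense BIBDs really scarce, or is there an exact one close to every large parameter set with $K\ge N$?*

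We prove that there is. Theorem 1 gives a family of BIBDs with separate parameters for the density, the size and the ratio $K/N$. Theorem 2 shows that, for large $N$ and $K\ge N$, some BIBD approximates $N$ and $K$ to relative error $\varepsilon$ and the density to additive error $\varepsilon$. Some approximation is unavoidable, because BIBD parameters obey divisibility conditions. Theorem 3 gives the resulting error guarantee.

The construction starts from the principle of McFarland [9] and Davis and Jedwab [10]: assemble a design from blocks whose Fourier supports cover every nontrivial character once. In a fixed characteristic, that principle gives sizes that grow geometrically. To fill the gaps, we cover each character $p^2q^2$ times, where $p$ and $q$ are adjustable primes.

The main obstacle is that each block row needs some blocks of exceptional density, and these must share characters with the ordinary blocks. Lemma 4 overcomes this by routing each of their Fourier coefficients separately through a signed hypercube.

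## II. Problem Formulation

A gradient code for $N$ workers and $K$ data parts is a matrix $\mathbf E\in\mathbb R^{K\times N}$. Worker $j$ returns the combination of partial gradients given by column $j$. The master combines the messages from the set $\mathcal F$ of responsive workers to estimate the sum of all partial gradients.

**Definition 1.** The normalized worst-case error with $S$ stragglers is
$$\mathrm{err}(\mathbf E,S)=\frac1K\max_{|\mathcal F|=N-S}\ \min_{\mathrm{supp}(\mathbf v)\subseteq\mathcal F}\|\mathbf E\mathbf v-\mathbf 1\|_2^2 .$$

**Definition 2.** An $(N,K,L,R,\lambda)$-BIBD gradient code is a $0/1$ matrix with column sums $L$ and row sums $R$, in which any two columns have inner product $\lambda<L$. Its density is $\delta=L/K=R/N$.

The workers are then the points of a $2$-$(N,R,\lambda)$ design whose blocks are the data parts. Repeated blocks are allowed. Since $\mathbf E^\top\mathbf E$ is nonsingular, $K\ge N$; this is Fisher's inequality. The design is *symmetric* if $K=N$.

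We write $\mathbf I$ for an identity matrix and $\mathbf J$ for an all-one matrix. Vector spaces, linear maps and tensor products of spaces are over $\mathbb F_2$ unless stated otherwise.

## III. Existing Gradient Codes and Designs

### A. BIBD gradient codes

By [4, Theorems 1 and 2], a BIBD gradient code has a constant optimal decoding vector. Every set of $S<N$ stragglers causes the error
$$1-\frac{L^2(N-S)}{K\,(L+\lambda(N-S-1))}.$$
Since $NL=KR$ and $\lambda(N-1)=L(R-1)$, this equals
$$e^{\mathrm B}(N,\delta,S)=\frac{x}{1+x},\qquad x=\frac{(1-\delta)S}{\delta(N-1)(N-S)}. \tag{1}$$
We call (1) the *nominal* BIBD error, whether or not a design exists.

### B. Probabilistic substitutes

Soft BIBD codes [5] satisfy the design equations in expectation. Sparse Gaussian codes [1] do so with real weights. Their worst-case guarantee [1, Theorem 2] applies to sublinearly many stragglers and exceeds (1) by an additive term larger than $K^{-1/2}$. In that regime, (1) itself is $O(1/N)$. Expander codes [3] and expansion-preserving codes [1] are analyzed through spectral bounds.

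### C. Known designs

Wilson's existence theorem [6] concerns fixed block size. Kuperberg, Lovett and Peled [7] allow every block size, with $K\le N^{O(1)}$. Neither result gives $K=O(N)$ at constant density.

Symmetric designs are surveyed in [8]. Two recent papers [11], [12] realize known parameters of Ionin by abelian difference sets. At a fixed limiting density in $(0,1)$ other than $1/2$, the classical infinite families have geometrically growing sizes. At density $1/2$, Paley designs exist in asymptotically every size. We know of no earlier result of that kind for another density in $(0,1)$.

## IV. Exact Dense BIBD Gradient Code

### A. Construction

Fix $M=2^m$ and an integer $a\equiv3\pmod 4$ with $0<a<M-1$. Put $b=M-a$, so that $a$ and $b$ are odd and coprime. We seek a matrix $\mathbf Y$ with entries in $\{b,-a\}$, orthogonal columns, and constant row and column sums. The code will be $\mathbf E=(\mathbf Y+a\mathbf J)/M$.

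**Tiles.** Let $H=\mathbb F_2^{M-1}$.

**Lemma 1.** For each integer $0\le c\le M$ there are a function $f_c:H\to\{0,1\}$, a set $\Sigma_c\subseteq H\setminus\{0\}$ of size $c(M-c)$, and signs $\epsilon_c(\sigma)$ such that
$$Mf_c(x)=c+\sum_{\sigma\in\Sigma_c}\epsilon_c(\sigma)(-1)^{\sigma\cdot x}.$$

A *$c$-tile* is the image of $\Sigma_c$ under an injective linear map defined on $H$. Each one comes with such a map. A *tile* means an $a$-tile, and has $ab$ points.

The next lemma is an instance of Wilson's cyclotomic method [13].

**Lemma 2.** Let $Z$ be a finite vector space and let $P\subseteq Z\setminus\{0\}$ have odd size $e$. Let $\mathbb F$ be a sufficiently large finite field of characteristic $2$ with $e\mid|\mathbb F|-1$, and let $\Gamma\le\mathbb F^*$ have index $e$. Then some injective linear map $\varphi:Z\to\mathbb F$ makes the sets $\gamma\varphi(P)$, $\gamma\in\Gamma$, a partition of $\mathbb F^*$.

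Fix $n_0\ge m$ so that Lemma 2 applies to $\Sigma_a$ and the field of order $Q_0=2^{n_0}$. Then $ab\mid Q_0-1$, and $\mathbb F_{Q_0}^*$ is partitioned into tiles. Next, fix primes $p\le q$ with
$$p\equiv q\equiv1\pmod{Q_0},\qquad p^2\equiv b-a\pmod{ab},\qquad \gcd(q,ab)=1. \tag{2}$$
Put $w=p^2q^2$. This number is coprime to $2ab$.

Let $n$ be a multiple of $n_0$, put $Q=2^n$, and identify $\mathbb F_2^n$ with $\mathbb F_{Q_0}^{n/n_0}$. A *line* is the set of nonzero $\mathbb F_{Q_0}$-multiples of a nonzero vector. The lines partition $\mathbb F_2^n\setminus\{0\}$.

**Cells and arrays.** A *cell of mean $\mu$* is a matrix $Y:\mathbb F_2^n\times\mathbb F_2^n\to\{b,-a\}$ in which every row and column has mean $\mu$. Its Fourier coefficients are
$$\widehat Y(\xi,\xi')=Q^{-2}\sum_{x,y}Y(x,y)(-1)^{\xi\cdot x+\xi'\cdot y}.$$
They vanish if exactly one of $\xi,\xi'$ is zero, and $\widehat Y(0,0)=\mu$. For injective linear maps $\alpha,\beta:H\to\mathbb F_2^n$ and $s\in H$, the matrix
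$$Y(x,y)=Mf_c(\alpha^\top x+\beta^\top y+s)-a \tag{3}$$
is a cell of mean $c-a$. Its other nonzero coefficients are $\widehat Y(\alpha\sigma,\beta\sigma)=\epsilon_c(\sigma)(-1)^{\sigma\cdot s}$ for $\sigma\in\Sigma_c$.

An *array* is a bipartite graph with equally many row vertices and column vertices, and with a cell on each edge. It has two associated matrices, both zero at non-edges.

- The *mean matrix* records the mean of each cell.
- The *Fourier matrix* has entry $\widehat Y_{uu'}(\xi,\xi')$ in position $((u,\xi),(u',\xi'))$, for $\xi,\xi'\neq0$.

The array is *flat on $\Theta$* if its Fourier matrix vanishes unless $\xi,\xi'\in\Theta$, and the remaining square matrix $\Phi$ satisfies $\Phi^\top\Phi=w\mathbf I$.

We use two kinds of arrays and a decomposition theorem.

**Lemma 3 (bulk arrays).** Let $\Delta_0=w(Q_0-1)/(ab)$. For every large $g$ there is an array of $Q_0\times Q_0$ cells of mean $0$ that is flat on $\mathbb F_{Q_0}^*$. Its graph is simple and $\Delta_0$-regular, with $g^2$ vertices on each side.

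**Lemma 4 (corrector arrays).** There is a constant $\Delta_1$ with the following property. Let $n$ be a sufficiently large multiple of $n_0$ and $T$ a sufficiently large multiple of $q^2$. Then there is an array of $Q\times Q$ cells on a simple $\Delta_1$-regular graph with $T$ vertices on each side, such that:

1. it is flat on a union $\Theta$ of lines;
2. $\Delta_1ab+q^2(b-a)=w(|\Theta|+1)$;
3. some $Tp^2/q^2$ columns of its mean matrix form a matrix $\mathbf W$ with $\mathbf W^\top\mathbf W=w\mathbf I$, row sums $p^2$ and column sums $q^2$.

The constant $\Delta_1$ and both thresholds depend only on $a,b,n_0,p,q$.

**Lemma 5 (Keevash [16, Theorem 7.8], for bipartite graphs).** Fix a $\Delta$-regular bipartite graph $\mathcal H$ with $\Delta\ge1$, and a constant $c$. Let $T$ be large, and let $\mathcal G\subseteq K_{T,T}$ have minimum degree at least $T-c$. If $\Delta$ divides every degree of $\mathcal G$ and $e(\mathcal H)\mid e(\mathcal G)$, then the edges of $\mathcal G$ can be partitioned into side-preserving copies of $\mathcal H$.

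Lemma 4 is proved in Appendix A, and Lemmas 1–3 in Appendix B.

Now let $n$ be a large multiple of $n_0$ and set
$$T=q^2\,\frac{p^2Q+a-b}{ab}. \tag{4}$$
This is a multiple of $q^2$, by (2) and $Q\equiv1\pmod{ab}$. The code is built in three steps.

1. **Place the corrector.** Put the array of Lemma 4 in $K_{T,T}$. Let $\ell$ be the number of lines outside $\Theta$. By (4), $Tab+q^2(b-a)=wQ$. Subtracting the identity in Lemma 4 gives $(T-\Delta_1)ab=w\ell(Q_0-1)$. The unused edges therefore form an $\ell\Delta_0$-regular graph.

2. **Decompose the rest.** Fix bulk arrays with $g^2$ and $(g+1)^2$ vertices on each side. Choose $0\le j<g^2$ with $j(g+1)^2\equiv T\ell\pmod{g^2}$. Greedily remove $j$ edge-disjoint copies of the second graph from the unused edges. By Lemma 5, the remainder splits into copies of the first. Each vertex lies in exactly $\ell$ of all these copies.

3. **Assign lines and select columns.** At each vertex, give the $\ell$ lines outside $\Theta$ to the $\ell$ copies, one each. Write each assigned line as the image of $\mathbb F_{Q_0}^*$ under a fixed injective linear map. If an edge of a copy carries the cell $Y_0$, and the copy has maps $\alpha,\beta$ at its ends, replace $Y_0$ by $Y_0(\alpha^\top x,\beta^\top y)$. The cells now form a $TQ\times TQ$ matrix. Let $\mathbf Y$ consist of the block columns that belong to $\mathbf W$.

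### B. Feasible Parameter Regime

**Theorem 1.** Let $a,b,M,n_0$ be as above, and let the primes $p\le q$ satisfy (2). For every sufficiently large multiple $n$ of $n_0$, with $Q=2^n$, there is a BIBD gradient code with
$$N=\frac{p^2Q\,(p^2Q+a-b)}{ab},\qquad K=\frac{q^2}{p^2}N,$$
$$R=\frac{aN+p^2Q}{M},\qquad L=\frac{aK+q^2Q}{M},\qquad \lambda=L-\Big(\frac{pqQ}{M}\Big)^2 .$$

*Proof.* Step 3 moves the Fourier coefficient of $Y_0$ at $(\xi,\xi')$ to $(\alpha\xi,\beta\xi')$. Hence the corrector and the bulk copies occupy disjoint sets of rows and columns of the Fourier matrix, and together they occupy all of them. The array on $K_{T,T}$ is therefore flat on $\mathbb F_2^n\setminus\{0\}$. Its mean matrix is that of the corrector.

Pass to the orthonormal character basis within each block row and block column. The $TQ\times TQ$ matrix becomes $Q$ times the direct sum of the mean matrix and the Fourier matrix. Restricting to the selected block columns gives $\mathbf Y^\top\mathbf Y=wQ^2\mathbf I$.

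The matrix $\mathbf Y$ is $K\times N$, with row sums $p^2Q$ and column sums $q^2Q$. So the $0/1$ matrix $\mathbf E=(\mathbf Y+a\mathbf J)/M$ has the stated $R$ and $L$, and
$$M^2\,\mathbf E^\top\mathbf E=wQ^2\mathbf I+(2aq^2Q+a^2K)\mathbf J .$$
Thus any two columns have the same inner product $\lambda$, and $L-\lambda=wQ^2/M^2$. ∎

The fraction $a/M$ controls the density, $q/p$ controls the ratio $K/N$, and $p$ fills the gaps between successive values of $Q$. This gives the main result.

**Theorem 2.** For every $\varepsilon\in(0,1)$ there is $N_0$ such that, for all $K\ge N\ge N_0$ and $\delta\in[0,1]$, there is an $(N',K',L',R',\lambda')$-BIBD gradient code with
$$(1-\varepsilon)N\le N'\le N,\qquad(1-\varepsilon)K\le K'\le K,\qquad|L'/K'-\delta|\le\varepsilon .$$
If $K=N$, the design can be taken to be symmetric.

*Proof.* If $K>N/\varepsilon$, take the design for the case $K=N$ and repeat its rows $\lfloor K/N'\rfloor$ times. We may therefore assume $K\le N/\varepsilon$.

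By the prime number theorem in arithmetic progressions, we can fix an even $m$ such that every $\delta$ is within $\varepsilon/2$ of some $a/M$ for which $b=M-a<M$ is a prime congruent to $1$ modulo $4$. There are finitely many such $a$, so it suffices to treat one.

We have $b-a\equiv M\pmod a$ and $b-a\equiv-M\pmod b$. Here $M$ is a square, and $-1$ is a square modulo $b$. Hence $b-a\equiv p_0^2\pmod{ab}$ for some unit $p_0$. Let $\mathcal P$ be the set of primes congruent to $p_0$ modulo $ab$ and to $1$ modulo $Q_0$. Any $p\le q$ in $\mathcal P$ satisfy (2).

Put $\eta=\varepsilon/12$. By the same prime number theorem, there is $x_0$ such that $[x,(1+\eta)x]$ meets $\mathcal P$ for all $x\ge x_0$. Given a large $N$, choose the multiple $n$ of $n_0$ for which
$$x=(abN/Q^2)^{1/4}\in[\,2x_0,\ 2x_0\sqrt{Q_0}\,).$$
Take $p\in\mathcal P\cap[(1-2\eta)x,(1-\eta)x]$. Let $q$ be the largest element of $\mathcal P$ not exceeding $p\sqrt{K/N}$. Then $q\ge p$ and $q\ge p\sqrt{K/N}/(1+\eta)$, and $q=p$ if $K=N$.

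The pair $(p,q)$ ranges over a finite set, while $n\to\infty$ with $N$. So Theorem 1 applies once $N$ is large, and its design satisfies
$$\frac{N'}{N}=(1+o(1))\frac{p^4}{x^4},\qquad \frac{K'/K}{N'/N}\in[(1+\eta)^{-2},1],\qquad \frac{L'}{K'}=\frac aM+o(1).$$
Since $(1-\eta)^4<1$ and $(1-2\eta)^4(1+\eta)^{-2}\ge1-10\eta$, the stated bounds follow. ∎

### C. Theoretical Performance Evaluation

**Theorem 3.** For every $\varepsilon\in(0,1/2)$ there is $N_1$ with the following property. Let $K\ge N\ge N_1$ and $\varepsilon\le\delta\le1-\varepsilon$. Then there is a BIBD gradient code with at most $N$ workers, at most $K$ parts and density at most $\delta$ which, with the remaining workers idle, satisfies
$$\mathrm{err}(\mathbf E,S)\le(1+\varepsilon)\,e^{\mathrm B}(N,\delta,S)\qquad\text{for all }S\le(1-\varepsilon)N .$$

*Proof.* Apply Theorem 2 with accuracy $\eta<\varepsilon/4$ and target density $\delta-\eta$. The resulting density $\delta'$ lies in $[\delta-2\eta,\delta]$, and $N'-S\ge(1-\eta/\varepsilon)(N-S)>0$.

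In the worst case all stragglers are active workers, and the error is $e^{\mathrm B}(N',\delta',S)$. Replacing $(N,\delta)$ by $(N',\delta')$ multiplies the quantity $x$ in (1) by at most
$$\frac{1+2\eta/\varepsilon}{(1-2\eta/\varepsilon)(1-\eta/\varepsilon)}\cdot\frac{N-1}{N'-1}.$$
For small $\eta$ and large $N$, this is at most $1+\varepsilon$. The same bound then holds for $x/(1+x)$. ∎

**Remark 1.** The guarantee is multiplicative and holds for every straggler set, including sets of linear size. We do not estimate $N_0$ or $N_1$, and we do not claim an efficient construction. Since the density error in Theorem 2 is additive, that theorem does not locate designs with a prescribed load $L=o(K)$.

## V. Conclusion

At constant density, every large parameter set with $K\ge N$ is close to that of an exact BIBD gradient code. In particular, symmetric designs exist near every large size and every density. Two problems remain: to obtain such designs at practical sizes, and to find an analogue of Theorem 2 for sparse loads.

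## Appendix A. Proof for the Corrector Array

We first state three lemmas, whose proofs are in Appendix B. They take place in a vector space of countably infinite dimension.

For a finite set $A$ of nonzero vectors, let $[A]$ be its indicator function, and write $[x]$ for $[\{x\}]$. Let $\Lambda$ be the group of integer combinations of indicators of tiles. Put
$$r_\pm=q^2(p^2\pm1)/2,\qquad\text{so that}\quad r_++r_-=w,\quad r_+-r_-=q^2.$$

**Lemma 6.**

1. $2^{m-1}ab\,[x]\in\Lambda$ for every nonzero vector $x$.
2. Some set $A$ with $[A]\in\Lambda$ is a disjoint union of $r_+$ sets that are $(a+1)$-tiles and $r_-$ sets that are $(a-1)$-tiles.

**Lemma 7.** Let $V$ be a finite subspace and let $A\subseteq V\setminus\{0\}$ satisfy $[A]\in\Lambda$. There is a finite set $A'$ disjoint from $V$ such that both $A'$ and $A\cup A'$ can be partitioned into tiles. Each of these tiles has at most one point in $V$.

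**Lemma 8.** There are a set $P$ of odd size, a point $o\in P$, and tiles $D_1,\dots,D_d\subseteq P$ with the following properties, where $D_0=\{o\}$. Any two of $D_0,\dots,D_d$ share at most one point. Every point of $P$ lies in exactly $w$ of them.

### Proof of Lemma 4

Take $P,o,D_l$ from Lemma 8. Let $\varphi_l:H\to Z$ be the map of $D_l$ for $l\ge1$, where $Z$ is a finite space containing $P$. Parallel edges are allowed until Step 4.

**Step 1: ports.** Take $A$ from Lemma 6 and $A'$ from Lemma 7. Since $ab$ is odd, we can add disjoint tiles to $A\cup A'$ to obtain a set $\Omega$ with $2^d\mid|\Omega|$. This set has two partitions:

- $\mathcal T_0$ consists of $a$-tiles only.
- $\mathcal T_1$ consists of the $r_++r_-$ exceptional tiles forming $A$, together with $a$-tiles.

Let $V$ be a finite space containing the ranges of all their maps.

Apply Lemma 2 to $P$, with a field $\mathbb F\supseteq\mathbb F_{Q_0}$. Scale $\varphi$ so that $\varphi(o)=1$. For large $n$, embed $V\otimes\mathbb F$ in $\mathbb F_2^n$ by an $\mathbb F_{Q_0}$-linear map. The set
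$$\Theta=\{x\otimes\theta:\ x\in\Omega,\ \theta\in\mathbb F^*\}$$
is a union of lines.

Call $\pi=x\otimes\gamma$ a *port* if $x\in\Omega$ and $\gamma\in\Gamma$. Define the injective linear map $\iota_\pi(\xi)=x\otimes\gamma\varphi(\xi)$ on $Z$. Then $\iota_\pi(o)=\pi$, and the sets $\iota_\pi(P)$ partition $\Theta$.

Partition the ports by using $\mathcal T_1$ on $\Omega\otimes1$ and $\mathcal T_0$ on each $\Omega\otimes\gamma$ with $\gamma\ne1$. Let $r_0$ be the number of $a$-tiles in this partition.

**Step 2: the skeleton.** Let $\mathbf B$ be the $q^2\times p^2$ matrix obtained by appending zero rows to $(\chi(x-y))_{x,y\in\mathbb F_{p^2}}$, where $\chi$ is the quadratic character. Its row and column sums vanish, and $\mathbf B^\top\mathbf B=p^2\mathbf I-\mathbf J$.

For $g\in\{q^2+1,\,q^2+q+1\}$ there is a $g\times g$ matrix $\mathbf C$ with entries $0,\pm1$ and $\mathbf C^\top\mathbf C=q^2\mathbf I$. This is the case $|G|=2$ of the classical result quoted in the proof of Lemma 3. The zeros of $\mathbf C$ form a regular bipartite graph of positive degree. We may therefore permute its columns so that its diagonal is zero. Put
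$$\mathbf W_0=\mathbf I_g\otimes\mathbf J_{q^2\times p^2}+\mathbf C\otimes\mathbf B .$$
This matrix has entries $0,\pm1$, row sums $p^2$ and column sums $q^2$. Since $\mathbf J^\top\mathbf B=0$,
$$\mathbf W_0^\top\mathbf W_0=q^2\,\mathbf I\otimes\mathbf J+q^2\,\mathbf I\otimes(p^2\mathbf I-\mathbf J)=w\mathbf I .$$
Each column has exactly $r_+$ entries $1$ and $r_-$ entries $-1$. Each row has at most that many.

Regard the entries $\pm1$ of $\mathbf W_0$ as edges of type $a\pm1$. Add $g(q^2-p^2)$ new column vertices. Join them to the rows so that every vertex has exactly $r_\pm$ edges of type $a\pm1$. This is possible because the total deficit of the rows is $g(q^2-p^2)r_\pm$. Then add any $r_0$-regular bipartite multigraph of edges of type $a$. Call the result the *skeleton*.

At each vertex, match the incident edges with the parts of the port partition, respecting types. Give an edge of type $c$ the cell (3), with $s=0$ and with $\alpha,\beta$ the maps of the parts at its two ends.

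The nonzero entries of the Fourier matrix now form a signed perfect matching between the pairs (row vertex, port) and the pairs (column vertex, port). Call these entries *slots*. Their number is divisible by $|\Omega|$, and hence by $2^d$.

**Step 3: signed cubes.** We use a variant of the anticommuting signing of the hypercube, as in [15].

Split the slots into groups of size $2^d$. Identify the slots of each group with the direction-$0$ edges of a cube $\{0,1\}^{\{0,\dots,d\}}$, putting row ends at corners of even weight. Every pair (vertex, port) is now a corner of exactly one cube.

For $0\le k<l\le d$, choose a linear functional $\theta_{kl}$ on $Z$ that equals $1$ on $D_k\cap D_l$. This is possible because the intersection is empty or a single nonzero vector. For each even corner $z$, choose a functional $\psi_z$ such that $(-1)^{\psi_z(o)}$ is the sign of the slot at $z$.

Consider a cube edge of direction $l\ge1$, from an even corner $z=(u,\pi)$ to an odd corner $(u',\pi')$. Add an edge $uu'$ carrying the cell (3), with $c=a$, $\alpha=\iota_\pi\varphi_l$, $\beta=\iota_{\pi'}\varphi_l$, and with $s$ defined by
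$$\sigma\cdot s=\Big(\psi_z+\sum_{k<l}z_k\theta_{kl}\Big)(\varphi_l\sigma)\qquad(\sigma\in H).$$
The added cells have mean $0$.

The pairs in $\{u\}\times\Theta$ correspond bijectively to pairs consisting of a corner $(u,\pi)$ and a point $\xi\in P$, through $\iota_\pi(\xi)$. In these coordinates the Fourier matrix is a direct sum, with one block for each cube and each $\xi\in P$.

Fix such a block. Let $X_l$ be the symmetric signed permutation matrix on the corners that joins $z$ to its neighbor in direction $l$ with sign $(-1)^{\sum_{k<l}z_k\theta_{kl}(\xi)}$. Apart from the row signs $(-1)^{\psi_z(\xi)}$, the block is the even-by-odd part of
$$X=\sum_{l:\ \xi\in D_l}\kappa_lX_l,\qquad \kappa_0=1,\quad \kappa_l=\epsilon_a(\varphi_l^{-1}\xi)\ \ (l\ge1).$$
There are $w$ terms, and $X_l^2=\mathbf I$.

If $k<l$ both occur in the sum, then $\theta_{kl}(\xi)=1$. Flipping $z_k$ therefore changes the sign in direction $l$, while flipping $z_l$ leaves the sign in direction $k$ unchanged. Hence $X_kX_l=-X_lX_k$, and $X^2=w\mathbf I$. The array is flat on $\Theta$.

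**Step 4: removing parallel edges.** Give each skeleton edge $e$ an integer shift $\nu(e)$, equal to $0$ on the edges of $\mathbf W_0$. Give each slot $\omega$ an integer offset $h(\omega)$, and let $e(\omega)$ be its skeleton edge.

An edge added in Step 3 runs from the row end of a slot $\omega$ to the column end of a slot $\omega'\ne\omega$. The ordered pair $(\omega,\omega')$ determines the edge. Give it the shift
$$\nu(e(\omega'))+h(\omega')-h(\omega).$$
The shifts of the edges outside $\mathbf W_0$ are distinct nonzero linear forms in the free integers. Choose those integers so that the shifts are distinct and nonzero.

Replace each vertex $u$ by vertices $(u,i)$, $i\in\mathbb Z_t$. Replace an edge $uu'$ of shift $\nu$ by the edges $(u,i)(u',i+\nu)$, all carrying the same cell. For every large $t$ the new graph is simple.

Each cube lifts to $t$ disjoint cubes. In the $i$-th, the ends of $\omega$ lie at levels $i+h(\omega)$ and $i+h(\omega)+\nu(e(\omega))$. So the array remains flat on $\Theta$. On the lifts of the columns of $\mathbf W_0$, its mean matrix is $\mathbf I_t\otimes\mathbf W_0$.

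The lifted array has $tgq^2$ vertices on each side. It is regular of degree $\Delta_1=w+r_0+d|\Omega||\Gamma|$. The two values of $g$ are coprime, so a disjoint union of two such arrays realizes every large multiple $T$ of $q^2$. This proves claims 1 and 3.

For claim 2, count the nonzero Fourier entries at one vertex. We have $|\Sigma_{a\pm1}|=ab\pm(b-a)-1$, and so
$$w|\Theta|=\Delta_1ab+(r_+-r_-)(b-a)-(r_++r_-)=\Delta_1ab+q^2(b-a)-w .$$
This completes the proof. ∎

## Appendix B. Proofs of Lemmas

### A. Proof of Lemma 1

Index a basis $(e_u)$ of $H$ by the internal nodes of the complete binary tree of depth $m$. Label the root $c$. If $u$ has label $c_u$, label its children $0$ and $1$ by $\lceil c_u/2\rceil$ and $\lfloor c_u/2\rfloor$. Every leaf gets label $0$ or $1$.

Given $x\in H$, walk down from the root, moving from $u$ to child $x_u$. Let $f_c(x)$ be the label of the leaf reached.

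Along the walk, the quantity $2^{\mathrm{depth}}\cdot\mathrm{label}$ goes from $c$ to $Mf_c(x)$. On leaving a node $u$ of depth $j$, it changes by $2^j(-1)^{x_u}$ if $c_u$ is odd, and by $0$ otherwise.

Let $U_u$ be spanned by the basis vectors of the strict ancestors of $u$. Then $2^j$ times the indicator that the walk reaches $u$ is a product of $j$ factors $1\pm(-1)^{x_{u'}}$. This product equals $\sum_{\sigma\in U_u}\pm(-1)^{\sigma\cdot x}$. The expansion therefore holds with
$$\Sigma_c=\bigcup_{u:\ c_u\text{ odd}}(e_u+U_u). \tag{5}$$
The union is over internal nodes. It is disjoint because $u$ is the deepest node in the support of each vector of $e_u+U_u$. Finally, Parseval's identity gives $|\Sigma_c|=M^2\,\mathrm{Var}(f_c)=c(M-c)$. ∎

### B. Proof of Lemma 2

Assign distinct cosets of $\Gamma$ to the points of $P$. Choose the images $\theta_1,\theta_2,\dots$ of a basis of $Z$ in order, keeping them independent. The points of $P$ whose last nonzero coordinate is $i$ will have images $\theta_i+c_1,\dots,\theta_i+c_j$, where the $c_k$ are distinct and already known.

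Let $\chi$ be a multiplicative character of order $e$. For exponents $0\le t_k<e$, not all zero, Weil's bound [17, Theorem 5.41] gives
$$\Big|\sum_{\theta\in\mathbb F}\chi\Big(\prod_k(\theta+c_k)^{t_k}\Big)\Big|\le(j-1)\sqrt{|\mathbb F|}.$$
Expanding the coset indicators in powers of $\chi$ shows that $|\mathbb F|/e^j+O(j\sqrt{|\mathbb F|})$ choices of $\theta_i$ put all $j$ images in their assigned cosets. For large $\mathbb F$, one such choice lies outside the span of the earlier images. At the end, $\varphi(P)$ is a transversal of $\Gamma$. ∎

### C. Proof of Lemma 3

We expand a small array by a generalized weighing matrix, as in the constructions of Rajkundlia and Ionin (see [8]).

The following is classical [8, Chapter 10]. Let $x$ be a prime power, let $j\ge1$, and let $G$ be a cyclic group whose order divides $x-1$. There is a square matrix $(g_{ik})$ of order $(x^{j+1}-1)/(x-1)$ over $G\cup\{0\}$ with $x^j$ nonzero entries in each row and column. For distinct rows $i,i'$, the quotients $g_{ik}g_{i'k}^{-1}$ over their common support cover $G$ evenly.

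Let $G$ have order $Q_0$ and act regularly on the set $\mathbb F_{Q_0}$. In the character basis this action is $1\oplus\rho$, where $\rho$ is orthogonal and $\sum_{\gamma\in G}\rho(\gamma)=0$. With $\rho(0)=0$, the block matrix $(\rho(g_{ik}))$ is $x^{j/2}$ times an orthogonal matrix.

The choices $(x,j)=(p^2,1)$ and $(p,2)$ give weight $p^2$ and the coprime orders $p^2+1$ and $p^2+p+1$. The same holds for $q$. Kronecker products give four matrices of weight $w$ whose orders have greatest common divisor $1$. Direct sums then give one of every large order $g$, with $(\rho(g_{ik}))$ equal to $\sqrt w$ times an orthogonal matrix.

Let $\alpha_1,\dots,\alpha_r$ be the maps of the $r=(Q_0-1)/(ab)$ tiles that partition $\mathbb F_{Q_0}^*$, and suppose $g\ge r$. Form an array on two copies of $\mathbb Z_g$ by joining $u$ to $u+l$ for $1\le l\le r$. Use the cell (3) with $c=a$, $\alpha=\beta=\alpha_l$ and $s=0$. Its Fourier matrix is a signed permutation matrix $\Pi$.

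Replace each nonzero $g_{ik}$ by a copy of this array, with the rows of every cell permuted by $g_{ik}$. The graph is simple and $wr$-regular, with $g^2$ vertices on each side. Its Fourier matrix has blocks $(\mathbf I_g\otimes\rho(g_{ik}))\Pi$, so it is $\sqrt w$ times an orthogonal matrix. ∎

### D. Proof of Lemma 6

Call a finitely supported integer function $z$ *invariant* if $gz-z\in\Lambda$ for every linear automorphism $g$. The invariant functions form a group containing $\Lambda$. The *weight* of $z$ is the sum of its values. For a subspace $U$, write $[U]$ for $[U\setminus\{0\}]$.

Put $U_u^+=U_u+\langle e_u\rangle$. By (5),
$$[\Sigma_c]=\sum_uk_u[U_u^+],\qquad k_u=\mathbb 1[c_u\text{ odd}]-\#\{\text{internal children of }u\text{ with odd label}\}.$$
The number $k_u$ depends only on the depth and label of $u$.

*(a) For every internal node $u$ of the tree for $a$, the function $k_u[U_u^+]$ is invariant.*

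Use induction from the bottom of the tree. In a tile, replace the image of $e_u$ by a new independent vector. The difference of the two tiles involves only $u$ and its descendants, and the terms of the strict descendants lie in $\Lambda$ by induction.

Thus $k_u([U]-[U'])\in\Lambda$ for one pair of subspaces of dimension $\dim U_u^+$ that meet in codimension one. Applying automorphisms gives this for every such pair. Any two subspaces of that dimension are joined by a chain of such pairs.

*(b) If $z$ has weight $0$, then $2^{m-1}z\in\Lambda$.*

An odd label has an odd child, so some node of depth $m-1$ has $k_u=1$. By (a), all $m$-dimensional subspaces are congruent modulo $\Lambda$.

Let $U'$ have dimension $m+1$ and contain the nonzero vectors $x,y$. The indicators of its $2^m-1$ hyperplanes through $x$ sum to $(2^{m-1}-1)[U']+2^{m-1}[x]$. Subtracting the same identity for $y$ gives $2^{m-1}([x]-[y])\in\Lambda$, which proves (b).

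Part 1 follows by taking $z=ab[x]-[D]$ for a tile $D$. It also follows that $2^{m-1}z$ is invariant for every $z$.

*(c) An invariant $z$ whose weight is divisible by $ab$ lies in $\Lambda$.*

Subtract a multiple of a tile to make the weight $0$. Identify a finite subspace containing the support of $z$ with a field $\mathbb F'$. The images of $z$ under multiplication by the nonzero field elements sum to $0$. By invariance, $(|\mathbb F'|-1)z\in\Lambda$. This multiplier is odd, so (b) gives $z\in\Lambda$.

*(d) Proof of part 2.*

Since $4\mid a+1$, the root of the tree for $a+1$ has $k_u=0$. Both of its subtrees occur in the tree for $a$ at the same depth. By (a), every $(a+1)$-tile is invariant. Choose $r_+$ of them on independent coordinates.

On further coordinates, choose $r_-$ of the $(a-1)$-tiles. Give them the same image of the root basis vector, and independent images of all other basis vectors. They are disjoint, because the root label $a-1$ is even.

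Both subtrees of that root are copies of the second subtree in the tree for $a$. So moving one subtree to new coordinates changes an $(a-1)$-tile by a difference of two $a$-tiles. The chosen $(a-1)$-tiles are therefore congruent modulo $\Lambda$. Their sum is invariant, since (2) and $n_0\ge m$ give $2^{m-1}\mid r_-$.

Let $A$ be the union of all the chosen sets. Then $[A]$ is invariant, and by (2),
$$|A|\equiv q^2(b-a)-w=q^2(b-a-p^2)\equiv0\pmod{ab}.$$
Now (c) applies. ∎

### E. Proof of Lemma 7

The idea of turning a weighted partition into a true one inside a product comes from Gruslys, Leader, Tan and Tomon (see [14]).

Write $[A]+\sum_{i\in I}[D_i]=\sum_{j\in J}[D_j]$, with tiles $D_l$ and disjoint index sets $I,J$. Enlarge $V$ to contain the ranges of their maps. For each point $x$, match $\{i\in I:x\in D_i\}$ injectively into $\{j\in J:x\in D_j\}$. One index $j$ is left unmatched if $x\in A$, and none otherwise.

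The map $(x,(\sigma_l))\mapsto x\otimes\bigotimes_l\sigma_l$ is injective on $(V\setminus\{0\})\times\Sigma_a^{I\cup J}$. It is linear and injective in each argument. Fix $\sigma_0\in\Sigma_a$ and identify $V$ with $V\otimes\sigma_0\otimes\dots\otimes\sigma_0$. Among the points with first coordinate $x$, define the following sets.

- For $x\in D_l$, let $G_l(x)$ consist of those that differ from $\sigma_0$ in coordinate $l$ only.
- For $i,j$ matched at $x$, let $G_{ij}(x)$ consist of those that differ from $\sigma_0$ in exactly the coordinates $i$ and $j$.

These sets are pairwise disjoint and lie outside $V$. Let $A'$ be their union.

Each of the following sets is a disjoint union of tiles, obtained by letting one coordinate vary:
$$G_l=\bigcup_{x\in D_l}G_l(x),\qquad G_{ij}(x)\cup G_i(x),\qquad G_{ij}(x)\cup G_j(x),\qquad\{x\}\cup G_j(x).$$
The sets $G_j$ with $j\in J$ and the sets $G_{ij}(x)\cup G_i(x)$ partition $A'$. The sets $G_i$ with $i\in I$, the sets $G_{ij}(x)\cup G_j(x)$, and the sets $\{x\}\cup G_j(x)$ with $j$ unmatched at $x$ partition $A\cup A'$. Only tiles of the last kind meet $V$, each in one point. ∎

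### F. Proof of Lemma 8

Put $e=2^{m-1}ab$. Since $\gcd(w,e)=1$, we can choose $t\ge\max(e,w)$ with $tw\equiv w-1\pmod e$. Choose tiles $\{o\}\cup G_i$, $1\le i\le t$, where the $G_i$ are disjoint and avoid $o$. Keep the first $w-1$ of these tiles.

Write the list $1,\dots,t$ a total of $w$ times and delete its first $w-1$ entries. Cut the rest into runs of length $e$. The entries of each run are distinct. For each run, the union $A$ of the corresponding $G_i$ satisfies $[A]\equiv-e[o]\equiv0\pmod\Lambda$, by Lemma 6.

Process the runs in turn. Apply Lemma 7 to $A$, with $V$ containing everything built so far. Keep the tiles that partition $A\cup A'$. This covers each point of $A\cup A'$ once more.

It remains to cover $A'$ a further $w-1$ times. The grid $\Sigma_a^w$ embeds in $H^{\otimes w}$. Its axis-parallel copies of $\Sigma_a$ are tiles that cover each grid point $w$ times, and any two share at most one point.

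For each tile $D$ in the partition of $A'$, embed $H^{\otimes w}$ so that one axis $H\otimes\sigma_0^{\otimes(w-1)}$ is mapped by the map of $D$, and a complement of that axis goes to new coordinates. Keep every axis-parallel tile except $D$. The points of $D$ are covered $w-1$ more times, and the new grid points are covered $w$ times.

At every stage, the new tiles share at most one point with each other and have at most one point in the space built earlier. At the end, $o$ is covered $w-1$ times and every other point used is covered $w$ times. If the number of points is even, add one full grid on new coordinates; its size $(ab)^w$ is odd. Let $P$ be the set of all points used. ∎
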